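\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pos}[1]{\mathcal D({#1})}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\hull}{\mathfrak{hull}}
\newcommand{\cP}{\mathcal P}
\newcommand{\rP}{\mathrm P}
\newcommand{\Jin}{J_{\rm in}}
\newcommand{\Jout}{J_{\rm out}}

\title{\LARGE \bf
Sharp Convex Bounds on Reachable Sets of Unitarily Controlled
Quantum Systems with One Thermally Damped Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

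\begin{abstract}
We study finite-dimensional quantum systems under full unitary control in which
one qubit relaxes into a Markovian bath of temperature $0<T<\infty$, while a
register of arbitrary size is free of noise. For every stationary initial state
of the dissipator, and for the maximally mixed state, we determine the closed
convex hull of the reachable set. It consists of the states majorised by one
explicit spectrum, and this spectrum can be approached. The resulting cooling
limit lies strictly beyond that of heat-bath algorithmic cooling; as
$T\to\infty$ the polarisation gains a factor $\sqrt{3/2}$.
For a damped spin with any number of equidistant levels we also obtain
\begin{itemize}
\item[(i)] the corresponding hull under permutation controls,
\item[(ii)] inner and outer bounds under full unitary control, which coincide
if there is no register.
\end{itemize}
\end{abstract}

\section{INTRODUCTION}
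Coupling a coherently controlled quantum device to a bath makes it possible to
change the spectrum of its state. How far the spectrum can be moved is a
reachability problem for the bilinear control system $\Sigma$ given by
\begin{equation}\label{eq:Sigma}
\dot\rho=-{\rm i}\Big[H_0+\sum\nolimits_j u_j(t)H_j,\rho\Big]
-\gamma(t)\hGA(\rho)\,.
\end{equation}
Here the $H_j$ are traceless hermitian matrices, $u_j$ and $\gamma\geq0$ are
piecewise constant, and $\hGA$ is a fixed dissipator.

Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES19} approached this problem
through a \emph{toy model}, in which states are diagonal and unitaries are
replaced by permutations. At $T=0$ they showed that every state can be
approached, even if the bath acts on just one of several qudits. For $T>0$ they
proved that all states reachable in the toy model from the Gibbs vector are
majorised by that vector, provided the system is a single qudit with equidistant
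levels \cite[Thm.~3]{DES19}. Later work extended this bound to other initial
vectors, still for the toy model of a single qudit \cite{SED20,EMDS23}.

Here we remove the restriction to permutations and the restriction to a single
qudit. Removing either one alone leads to bounds governed by the Boltzmann
factor of the bath. When both are removed, coherences enlarge the reachable set
and a new constant appears. We determine it for a damped qubit and a register of
any dimension.

\section{Specification of the Models}\label{sec:models}
Let $n\geq2$, $M\geq1$ and $N:=Mn$. The Hilbert space is
$\mathbb C^M\otimes\mathbb C^n$, and the bath acts on the second factor. A chain
of $m$ qudits corresponds to $M=n^{m-1}$. We write $\pos N$ for the density
matrices and $\Delta^{N-1}$ for the probability vectors.

The damped qudit has equidistant levels with spacing $E>0$ and Boltzmann factor
$\alpha:=e^{-E/T}\in(0,1)$. Its Gibbs vector $d\in\Delta^{n-1}$ is proportional
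to $(1,\alpha,\dots,\alpha^{n-1})$, and $\tau:=\diag(d)$. With
$$
\sigma_+:=\sum\nolimits_{l=1}^{n-1}\sqrt{l(n-l)}\,e_le_{l+1}^T\,,\qquad
V:=I_M\otimes\sigma_+\,,
$$
the dissipator is defined by
\begin{equation}\label{eq:Gamma}
\begin{split}
-(1+\alpha)\hGA(\rho):={}&V\rho V^\dagger-\tfrac12\{V^\dagger V,\rho\}\\
&+\alpha\big(V^\dagger\rho V-\tfrac12\{VV^\dagger,\rho\}\big)\,.
\end{split}
\end{equation}
For $M=1$ this is the generator of \cite[Thm.~3]{DES19}, and for $\alpha\to0$ it
becomes the local generator of \cite[Thm.~2]{DES19}. Throughout we impose one of
the two controllability conditions used there.

\medskip\noindent
\textbf{Assumption UC:} Either ${\rm i}H_0,{\rm i}H_1,\dots$ generate
$\mathfrak{su}(N)$ and $\gamma(t)\in\{0,1\}$ is a control, or
${\rm i}H_1,{\rm i}H_2,\dots$ generate $\mathfrak{su}(N)$ and $\gamma>0$ is
constant. The amplitudes $u_j$ are unrestricted.

\medskip
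The reachable set of \eqref{eq:Sigma} is denoted by $\reach_\Sigma(\rho_0)$.
Since $\hGA$ preserves diagonal matrices, it also acts on $\mathbb R^N$. For the
toy model $\Lambda$, the set $\reach_\Lambda(p_0)$ is the orbit of
$p_0\in\Delta^{N-1}$ under the semigroup generated by the permutations and
$(e^{-t\hGA})_{t\geq0}$. The closed convex hulls of these sets are written
$\hull_\Sigma(\rho_0)$ and $\hull_\Lambda(p_0)$.

Let $S_k(p)$ be the sum of the $k$ largest entries of $p$. For probability
vectors, $p\prec\lambda$ means $S_k(p)\leq S_k(\lambda)$ for all $k$. For a
state, $\prec$ refers to its spectrum. The sets
\begin{align*}
\cP(\lambda)&:=\{\rho\in\pos N\,|\,\rho\prec\lambda\}\,,\\
\rP(\lambda)&:=\{p\in\Delta^{N-1}\,|\,p\prec\lambda\}
\end{align*}
are the convex hulls of the unitary orbit of $\diag(\lambda)$ and of the
permutations of $\lambda$, respectively \cite{MOA11}.

For $\nu\in(0,1)$ call a probability vector $p$ \emph{$\nu$-steep} if
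$p_{i+1}\leq\nu p_i$ for all $i$. Let $g_\nu\in\Delta^{M-1}$ be proportional to
$(1,\nu,\dots,\nu^{M-1})$. For $q\in\Delta^{M-1}$, let $\ell$ be the least
concave majorant on $[0,1]$ of the points $(S_k(g_\nu),S_k(q))$, $0\leq k\leq M$,
and put
$$
q^{(\nu)}_k:=\ell(S_k(g_\nu))-\ell(S_{k-1}(g_\nu))\,.
$$
As $\ell(0)=0$ and $\ell\leq1=\ell(1)$, this is a probability vector. A vector
$p$ is $\nu$-steep exactly if the slopes $p_k/(g_\nu)_k$ are non-increasing.
Hence $q^{(\nu)}$ is the \emph{least $\nu$-steep vector majorising $q$}. Since
$\ell$ lies above its chord, $g_\nu\prec q^{(\nu)}$, with equality if
$q\prec g_\nu$. This envelope is known from algorithmic cooling; see
\cite{RM15} and, in the above form, \cite{MS26}.

\section{Main Results}
Define the \emph{critical ratio} $\mu=\mu(\alpha)$ by
\begin{equation}\label{eq:mu}
\mu:=\inf_{\varphi,\psi\in\mathbb R}
\frac{\alpha(w^2+8)+(1-\alpha)^2(\cosh\psi-1)^2}
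{\alpha(w^2+8)+(1-\alpha)^2(\cosh\varphi+1)^2}\,,
\end{equation}
where $w:=\sinh\varphi-\sinh\psi$. It does not depend on $M$. In
Prop.~\ref{prop:mu} we show that $\alpha^2\leq\mu<\alpha$ and
\begin{equation}\label{eq:limits}
\lim_{\alpha\to0}\frac\mu\alpha=\frac78\,,\qquad
\lim_{\alpha\to1}\frac{1-\mu}{1-\alpha}=\sqrt{\frac32}\,.
\end{equation}
Our principal result concerns a damped qubit.

\begin{thm}\label{thm:qubit}
Let $n=2$, $M\geq1$ and $0<\alpha<1$.
\begin{itemize}
\item[(i)] For every $\sigma\in\pos M$ with spectrum $q$,
$$\hull_\Sigma(\sigma\otimes\tau)=\cP(q^{(\mu)}\otimes d)\,.$$
\item[(ii)] For every $\rho_0\prec g_\mu\otimes d$, such as $\rho_0=I_N/N$,
$$\hull_\Sigma(\rho_0)=\cP(g_\mu\otimes d)\,.$$
\item[(iii)] For arbitrary $\rho_0\in\pos N$ one has
$\reach_\Sigma(\rho_0)\subseteq\cP(\lambda)$ whenever $\rho_0\prec\lambda$ and
\end{itemize}
\begin{equation}\label{eq:ratios}
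\lambda_{k+1}\leq\alpha\lambda_k\ \ (k\text{ odd}),\quad
\lambda_{k+1}\leq\tfrac\mu\alpha\lambda_k\ \ (k\text{ even}).
\end{equation}
In (i) and (ii), all extreme points of the hull belong to the closure of the
reachable set.
\end{thm}

The states $\sigma\otimes\tau$ are precisely the stationary states of $\hGA$,
see \eqref{eq:relax}. They take the place of the Gibbs vector in
\cite[Thm.~3]{DES19}. For a damped qudit, put
\begin{equation}\label{eq:eta}
\eta:=\min_{0\leq t\leq1}
\frac{\alpha+t^2+(1-t)^2/\alpha}{1+\alpha t^2+\alpha^2(1-t)^2}\,.
\end{equation}
At $t=1$ the quotient equals $1$ and has positive derivative, so $\eta<1$.

\begin{thm}\label{thm:qudit}
Let $n\geq2$, $M\geq1$ and $0<\alpha<1$.
\begin{itemize}
\item[(i)] If $\lambda\in\Delta^{N-1}$ is $\alpha$-steep and
$\rho_0\prec\lambda$, then $\reach_\Sigma(\rho_0)\subseteq\cP(\lambda)$. This
remains true if $V$ in \eqref{eq:Gamma} is an arbitrary matrix.
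\item[(ii)] For every $\sigma\in\pos M$ with spectrum $q$,
\end{itemize}
$$
\cP(q^{(\eta\alpha^{n-1})}\otimes d)\subseteq\hull_\Sigma(\sigma\otimes\tau)
\subseteq\cP(q^{(\alpha^n)}\otimes d)\,.
$$
\end{thm}

For $M=1$ this reads $\hull_\Sigma(\tau)=\cP(d)$. Thus the bound of
\cite[Thm.~3]{DES19} holds for the full quantum system as well. With a register,
the toy model gives a different answer.

\begin{thm}\label{thm:toy}
Let $n\geq2$, $M\geq1$, $0<\alpha<1$ and $\nu:=\alpha^{n-1}$. Then for every
$q\in\Delta^{M-1}$,
$$\hull_\Lambda(q\otimes d)=\rP(q^{(\nu)}\otimes d)\,,$$
and $\hull_\Lambda(p_0)=\rP(g_\nu\otimes d)$ for every
$p_0\prec g_\nu\otimes d$.
\end{thm}

Taking $q$ uniform in Theorems~\ref{thm:qudit} and \ref{thm:toy}, we see that
for all $n,M\geq2$ and $0<T<\infty$ the system $\Sigma$ reaches spectra outside
the hull of the toy model. For qubits the gap is known exactly.

\begin{corollary}\label{cor:cool}
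Consider $m\geq2$ qubits, one of them damped, in the maximally mixed initial
state. The supremum of the reachable ground-state populations of any one qubit
is
$$
\frac1{1+\mu^{2^{m-2}}}\ \text{ for }\Sigma\,,\qquad
\frac1{1+\alpha^{2^{m-2}}}\ \text{ for }\Lambda\,.
$$
For fixed $m$ and $T\to\infty$, the quotient of the two polarisations tends to
$\sqrt{3/2}$.
\end{corollary}

The value for $\Lambda$ is the limit of heat-bath algorithmic cooling with one
reset qubit \cite{RM15,RL16}.

\section{Relation of Reachable Sets to Population Currents}\label{sec:currents}
We first reduce both inclusions in the theorems to the sign of a current.

Under UC, the closure of the semigroup of propagators of \eqref{eq:Sigma}
contains all unitary conjugations. One obtains them by switching off the noise
\cite{JS72} or by short strong pulses. By the Trotter formula this closure also
contains $e^{-t\hGA}$, $t\geq0$. Conversely, every propagator is a limit of
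products of these two kinds of maps. Call a set \emph{invariant} if both kinds
map it into itself. Then $\overline{\reach_\Sigma(\rho_0)}$ is the smallest
closed invariant set containing $\rho_0$. The same holds for $\Lambda$ with
permutations in place of unitaries.

By Spohn's theorem \cite{Spohn77}, a finite-dimensional Lindblad semigroup has a
globally attractive state if the span of its Lindblad operators is closed under
adjoints and has trivial commutant. This applies to $\sigma_+,\sigma_+^\dagger$
on $\mathbb C^n$, where $\tau$ is stationary. Therefore
\begin{equation}\label{eq:relax}
\lim_{t\to\infty}e^{-t\hGA}(\rho)=\tr_{\mathbb C^n}(\rho)\otimes\tau\,.
\end{equation}

Let $U$ be unitary with columns $f_1,\dots,f_N$, let $1\leq k<N$, and put
$P_k:=\sum_{i\leq k}f_if_i^\dagger$. For $\lambda\in\mathbb R^N$, define the
\emph{current}
$$
\Phi_k(U,\lambda):=-(1+\alpha)\tr\big(P_k\,\hGA(U\diag(\lambda)U^\dagger)\big)\,.
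$$
Writing $V_{ij}:=f_i^\dagger Vf_j$, one reads off from \eqref{eq:Gamma} that
\begin{equation}\label{eq:current}
\Phi_k=\sum_{i\leq k<j}\Big(|V_{ij}|^2(\lambda_j-\alpha\lambda_i)
-|V_{ji}|^2(\lambda_i-\alpha\lambda_j)\Big).
\end{equation}
Equivalently, decompose
$U^\dagger VU=\left(\begin{smallmatrix}*&A\\B&*\end{smallmatrix}\right)$ with an
upper left block of size $k\times k$, and set
\begin{equation}\label{eq:GF}
G:=A^\dagger A+\alpha BB^\dagger,\qquad F:=B^\dagger B+\alpha AA^\dagger.
\end{equation}
With the indices inherited from $U^\dagger VU$,
\begin{equation}\label{eq:current2}
\Phi_k=\sum\nolimits_{j>k}\lambda_jG_{jj}-\sum\nolimits_{i\leq k}\lambda_iF_{ii}\,.
\end{equation}

Outer bounds come from the following tangency criterion of Nagumo type.

\begin{lemma}\label{lem:inv}
Let $\lambda\in\Delta^{N-1}$ be non-increasing. If $\Phi_k(U,\lambda)\leq0$ for
all $k$ and all unitaries $U$, then $\cP(\lambda)$ is invariant. If this holds
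for all permutation matrices $U$, then $\rP(\lambda)$ is invariant for $\Lambda$.
\end{lemma}

\begin{proof}
Only $e^{-t\hGA}$ has to be considered. Let $\rho$ be a state, $\rho'$ its
nearest point in $\cP(\lambda)$ in the Hilbert--Schmidt norm $\|\cdot\|_2$, and
$X:=\rho-\rho'$. Then $\rho'$ maximises $\tr(X\,\cdot)$ on $\cP(\lambda)$. So it
is a convex combination of maximisers $\omega$ with spectrum $\lambda$.

Such an $\omega$ commutes with $X$, and by the rearrangement inequality their
eigenvalues are ordered alike. Hence $\omega=U\diag(\lambda)U^\dagger$ and
$X=U\diag(\xi)U^\dagger$ for some $U$ and some non-increasing $\xi$. As
$\tr\hGA(\omega)=0$, summation by parts gives
$$
-(1+\alpha)\tr(X\hGA(\omega))=\sum_{k<N}(\xi_k-\xi_{k+1})\Phi_k(U,\lambda)\leq0\,.
$$
Thus $-\tr(X\hGA(\rho'))\leq0$. The squared distance to a closed convex set is
differentiable, with gradient $2X$. Along $\dot\rho=-\hGA(\rho)$ we obtain
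$$
\tfrac{\rm d}{{\rm d}t}\|X\|_2^2\leq-2\tr(X\hGA(X))\leq2\|\hGA\|\,\|X\|_2^2\,.
$$
By Gronwall's lemma, $X$ stays zero if it vanishes initially. For $\Lambda$,
apply the same argument to diagonal matrices.
\end{proof}

For inner bounds it is enough to look at $M=2$. Call $\nu\in(0,1)$
\emph{attainable} if for all reals $p_1\geq p_2>\nu p_1$ there are $t\geq0$ and
unitaries $U,\tilde U$ on $\mathbb C^2\otimes\mathbb C^n$ such that the first $n$
diagonal entries of
\begin{equation}\label{eq:step}
\tilde U\,e^{-t\hGA}\big(U(\diag(p_1,p_2)\otimes\tau)U^\dagger\big)\,\tilde U^\dagger
\end{equation}
sum to more than $p_1$. Taking $\tilde U=U^\dagger$ and $t$ small, it suffices to
find $U$ with
\begin{equation}\label{eq:positive}
\Phi_n\big(U,(p_1,p_2)\otimes d\big)>0\,.
\end{equation}

\begin{lemma}\label{lem:pump}
Let $\nu$ be attainable, $M\geq1$, and let $\sigma\in\pos M$ have spectrum $q$.
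\begin{itemize}
\item[(i)] $\cP(q^{(\nu)}\otimes d)\subseteq\hull_\Sigma(\sigma\otimes\tau)$.
\item[(ii)] Suppose also that $\cP(p\otimes d)$ is invariant for all $\nu$-steep
$p$. Then equality holds in (i), and $\hull_\Sigma(\rho_0)=\cP(g_\nu\otimes d)$
for all $\rho_0\prec g_\nu\otimes d$. In both cases the extreme points lie in the
closure of the reachable set.
\end{itemize}
If $U,\tilde U$ can always be chosen as permutation matrices, the analogous
statements hold for $\Lambda$.
\end{lemma}

\begin{proof}
Consider all non-increasing $p\succ q$ with
$\diag(p)\otimes\tau\in\overline{\reach_\Sigma(\sigma\otimes\tau)}$. They form a
non-empty compact set. Choose $p$ in it with $\sum_kS_k(p)$ maximal.

Suppose $p_{i+1}>\nu p_i$. The subspace
$\operatorname{span}\{e_i,e_{i+1}\}\otimes\mathbb C^n$ reduces $V$, and the part
of the state on its complement is stationary. Perform \eqref{eq:step} on this
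subspace and then apply \eqref{eq:relax}. The result is $\sigma'\otimes\tau$,
where $\sigma'$ has diagonal $p+\varepsilon(e_i-e_{i+1})$ with $\varepsilon>0$.
The spectrum $p'$ of $\sigma'$ majorises this diagonal. So $p'\succ p$ and
$S_i(p')>S_i(p)$, and diagonalising $\sigma'$ contradicts the choice of $p$.
Hence $p$ is $\nu$-steep. It follows that $q^{(\nu)}\prec p$ and
$q^{(\nu)}\otimes d\prec p\otimes d$, which proves (i).

In (ii), the invariant set $\cP(q^{(\nu)}\otimes d)$ contains
$\sigma\otimes\tau$. This gives the reverse inclusion, and also
$p\otimes d\prec q^{(\nu)}\otimes d$. So these two vectors agree up to order, and
the unitary orbit of $\diag(q^{(\nu)}\otimes d)$ lies in the closure of the
reachable set.

Finally let $\rho_0\prec g_\nu\otimes d$. By \eqref{eq:relax} and the above,
$\overline{\reach_\Sigma(\rho_0)}$ contains a state which majorises
$g_\nu\otimes d$. It is also contained in the invariant set
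$\cP(g_\nu\otimes d)$, and we conclude as before. For $\Lambda$ all matrices in
this proof are diagonal, and diagonalising $\sigma'$ just means sorting.
\end{proof}

\noindent
\textbf{Earlier work.}
Formula \eqref{eq:current} is a partial sum of the eigenvalue equations of
\cite{RBR18,MEDS23}. Tangency at the vertices of $\rP(\lambda)$ is the method of
\cite{DES19,SED20,EMDS23}; the last of these also solves the toy model of a
qutrit. The proof of Lemma~\ref{lem:pump} adapts the monotonicity argument for
the max-swap protocol of Clivaz et al.~\cite{Clivaz19}.

If the bath is used only for complete resets \eqref{eq:relax}, the sharp bound
for a register starting below $g_{\alpha^{n-1}}$ is known to be
$g_{\alpha^{n-1}}$ \cite{RM15,RL16,Clivaz19}. The new part of
Theorem~\ref{thm:toy} is that partial relaxation and permutations do not enlarge
the hull. The reset limit has been exceeded with further resources, such as
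cross-relaxation \cite{RLP17}, non-Markovian thermalisation \cite{ALP19},
additional noise \cite{FAR21}, or a coherent virtual qubit \cite{SDWL24}.

Closest to Theorem~\ref{thm:qubit} is the work of Bergholm, Wilhelm and
Schulte-Herbr\"uggen \cite[App.~B]{BWS16}. For one thermally damped qubit they
gave inner estimates of the reachable set, together with numerical evidence that
algorithmic cooling can be surpassed. To our knowledge, the optimal bound has not
been determined before.

\section{The Critical Ratio}\label{sec:mu}
The number $\mu$ comes from a pair of $2\times2$ matrices. For
$x,y,z\in\mathbb R$ let
$$
A_0:=\begin{pmatrix}x&z\\0&-x\end{pmatrix},\qquad
B_0:=\begin{pmatrix}y&-z\\0&-y\end{pmatrix}.
$$
The matrices \eqref{eq:GF} formed from $A_0,B_0$ are orthogonally similar to
\begin{align*}
G_0&:=(x^2+\alpha y^2)I_2+
\begin{pmatrix}z^2&z(x+\alpha y)\\z(x+\alpha y)&\alpha z^2\end{pmatrix},\\
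F_0&:=(y^2+\alpha x^2)I_2+
\begin{pmatrix}z^2&z(y+\alpha x)\\z(y+\alpha x)&\alpha z^2\end{pmatrix}.
\end{align*}
Denote their eigenvalues by $G^+\geq G^-\geq0$ and $F^+\geq F^-\geq0$, and put
$$
\Jin:=G^++\alpha G^-,\qquad\Jout:=F^-+\alpha F^+.
$$

\begin{lemma}\label{lem:mu}
One has $\Jout\geq\mu\Jin$ on $\mathbb R^3$, and $\mu$ is the infimum of
$\Jout/\Jin$ on $\mathbb R^3\setminus\{0\}$.
\end{lemma}

\begin{proof}
By homogeneity and continuity we may take $z=1$. Parametrise
$(x,y)\in\mathbb R^2$ bijectively by
$$
x+\alpha y=\tfrac{1-\alpha}2\sinh\varphi\,,\quad
y+\alpha x=\tfrac{1-\alpha}2\sinh\psi\,.
$$
Then $x-y=w/2$ and $G^+-G^-=(1-\alpha)\cosh\varphi$. Moreover,
\begin{align*}
2\Jin&=(1+\alpha)\tr G_0+(1-\alpha)(G^+-G^-)\,,\\
(1+\alpha)\tr G_0&=2(x+\alpha y)^2+2\alpha(x-y)^2+(1+\alpha)^2.
\end{align*}
Substitution shows that $4\Jin$ is the denominator in \eqref{eq:mu}. Likewise
$F^+-F^-=(1-\alpha)\cosh\psi$ and
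$2\Jout=(1+\alpha)\tr F_0-(1-\alpha)(F^+-F^-)$, so $4\Jout$ is the numerator.
\end{proof}

\begin{proposition}\label{prop:mu}
For $0<\alpha<1$ one has $\alpha^2\leq\mu<\alpha$. Moreover, \eqref{eq:limits}
holds.
\end{proposition}

\begin{proof}
First, $\Jout\geq\alpha\tr F_0\geq\alpha^2\tr G_0\geq\alpha^2\Jin$. For $x=1$,
$y=0$ and small $z>0$,
$$
\frac{\Jout}{\Jin}=\alpha\,\frac{1+\alpha-(1-\alpha)z}{1+\alpha+(1-\alpha)z}
+O(z^2)<\alpha\,.
$$
For the limits put $\kappa:=\alpha/(1-\alpha)^2$, $h:=\sqrt{w^2+8}$,
$u:=\cosh\psi-1$ and $v:=\cosh\varphi+1$. The quotient in \eqref{eq:mu} is
$Q=(\kappa h^2+u^2)/(\kappa h^2+v^2)$.

\emph{High temperature.} Let $\vartheta:=\sqrt{3/2}$. We have
$|\cosh\varphi-\cosh\psi|\leq|w|$, so the Cauchy--Schwarz inequality gives
$v\leq u+2+|w|\leq u+\vartheta h$. Hence
$$1/Q\leq1+\vartheta/\sqrt\kappa+\vartheta^2/\kappa\,.$$
Conversely, take $w=4$ and $\sinh\psi=\sqrt{24\kappa}$. As $\kappa\to\infty$,
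this gives $u\sim\sqrt{24\kappa}$ and $v-u\to6$, so that
$1-Q\sim\vartheta/\sqrt\kappa$. Since $1/\sqrt\kappa\sim1-\alpha$, the second
limit follows.

\emph{Low temperature.} The choice $\psi=0$, $\cosh\varphi=7$ gives
$Q=7\kappa/(7\kappa+8)$. Conversely, $v\leq1+\sqrt{1+w^2}+|\sinh\psi|$. By
Cauchy--Schwarz, $1+\sqrt{1+w^2}\leq\sqrt{8/7}\,h$. For $\varepsilon>0$ and
$c_\varepsilon:=1+1/(2\varepsilon)$ we also have
$|\sinh\psi|=\sqrt{u^2+2u}\leq\varepsilon h+c_\varepsilon u$. Applying
Cauchy--Schwarz once more,
$$1/Q\leq1+c_\varepsilon^2+(\sqrt{8/7}+\varepsilon)^2/\kappa\,.$$
Since $\kappa\sim\alpha$ as $\alpha\to0$, the first limit follows.
\end{proof}

\section{Proof of Main Results}

\subsection{Reachability Results for a Damped Qubit}

\subsubsection{Outer Bound}
Let $n=2$. We show that for even $k$ the current is controlled by the
$2\times2$ model of Sec.~\ref{sec:mu}, whatever the size of the register. For a
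matrix $X$ and a unit vector $v$, put
\begin{equation}\label{eq:delta}
\delta(X,v):=\|X\|_2^2-|Xv|^2=\min_\xi\|X-\xi v^\dagger\|_2^2\,,
\end{equation}
the minimum being over all vectors $\xi$. For $x,z\geq0$ and $0\leq s\leq1$, put
$$\chi_{x,z}(s):=x^2+z^2s+2xz\sqrt{s(1-s)}\,.$$
The main estimate is the following. It is here that even dimension is needed.

\begin{lemma}\label{lem:key}
Let $W$ be a unitary $2h\times2h$ matrix, let $D=\diag(a_1,\dots,a_{2h})$ with
$a_1\geq\dots\geq a_{2h}\geq0$, and let $C:=D^{1/2}$. Let $\Pi$ be the projection
onto the first $h$ coordinates, and set
\begin{gather*}
a:=a_h\,,\quad b:=a_{h+1}\,,\quad\beta:=\sum\nolimits_{j>h+1}a_j\,,\\
x:=\sqrt{ab}\,,\quad z:=(a-b)\|\Pi W\Pi\|_2\,.
\end{gather*}
Then $\|CWC\|_2^2\geq2x^2+z^2$. Moreover, for each unit vector $v$ there is
$s\in[0,|\Pi v|^2]$ with
$$\delta(CWC,v)\geq2x^2+z^2-\chi_{x,z}(s)+2a\beta\,.$$
\end{lemma}

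\begin{proof}
The case $a=0$ is trivial, so let $a>0$.

\emph{Step 1: Reduction to $a_1=\dots=a_h$.} Let $R$ be diagonal with entries
$\sqrt{a/a_j}$ for $j\leq h$ and $1$ for $j>h$. Put $C':=RC$ and $v':=Rv/|Rv|$.
The map $X\mapsto RXR$ does not increase $\|\cdot\|_2$, and it takes
$CWC-\xi v^\dagger$ to a matrix of the form $C'WC'-\xi'v'^\dagger$. By
\eqref{eq:delta}, passing from $(C,v)$ to $(C',v')$ increases neither left-hand
side. It leaves $a,b,\beta,x,z$ unchanged, and $|\Pi v'|\leq|\Pi v|$. So we may
assume $a_1=\dots=a_h=a$.

\emph{Step 2: The norm.} Let $\Pi^\perp:=I-\Pi$. Both projections have rank $h$,
so
\begin{equation}\label{eq:parity}
\|\Pi^\perp W\Pi^\perp\|_2^2=h-\|\Pi W\Pi^\perp\|_2^2=\|\Pi W\Pi\|_2^2\,.
\end{equation}
The matrix $Y:=aI-D$ satisfies $Y\geq(a-b)\Pi^\perp$ and $\tr Y=ha-b-\beta$.
Hence
\begin{equation}\label{eq:norm}
\begin{split}
\|CWC\|_2^2&=2ha^2-2a\tr Y+\tr(YWYW^\dagger)\\
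&\geq2x^2+2a\beta+z^2.
\end{split}
\end{equation}

\emph{Step 3: Comparison with a $2\times2$ matrix.} Write $|\Pi v|=\cos\theta$
with $\theta\in[0,\pi/2]$. Choose a unit vector $f$ in the range of $\Pi$ with
$|\Pi WCv|=f^\dagger WCv$. Put $t:=|\Pi W^\dagger f|$, $t':=\sqrt{1-t^2}$ and
$\zeta:=(a-b)t$. Then $\zeta\leq z$ and
\begin{align*}
|\Pi WCv|&\leq t\sqrt a\cos\theta+t'\sqrt b\sin\theta\,,\\
|Cv|^2&\leq a\cos^2\theta+b\sin^2\theta\,.
\end{align*}
Since $D\leq bI+(a-b)\Pi$, inserting these two bounds gives
$$
|CWCv|^2\leq b|Cv|^2+(a-b)|\Pi WCv|^2\leq|X_1\xi_\theta|^2,
$$
where $\xi_\theta:=(\cos\theta,\sin\theta)^T$ and
$$
X_1:=\begin{pmatrix}at&xt'\\xt'&-bt\end{pmatrix},\qquad
X_2:=\begin{pmatrix}\zeta&x\\x&0\end{pmatrix}.
$$

\emph{Step 4: Rotation.} Both $X_1$ and $X_2$ have trace $\zeta$ and determinant
$-x^2$, so $X_i^2=x^2I_2+\zeta X_i$. With $\varrho:=\sqrt{x^2+\zeta^2/4}$ this
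yields, for all angles $\phi$,
$$
|X_i\xi_\phi|^2=x^2+\tfrac12\zeta^2+\zeta\varrho\cos(2\phi-2\theta_i)\,.
$$
Here $\theta_1,\theta_2\in[0,\pi/4]$ satisfy $\varrho\sin2\theta_1=xt'$ and
$\varrho\sin2\theta_2=x$; if $\varrho=0$ we take both to be zero. Thus
$\theta_1\leq\theta_2$. For $\phi:=\max\{\theta,\theta_2\}$ we have
$|\phi-\theta_2|\leq|\theta-\theta_1|\leq\pi/2$. With
$s:=\cos^2\phi\leq|\Pi v|^2$ it follows that
$$
|X_1\xi_\theta|^2\leq|X_2\xi_\phi|^2=\chi_{x,\zeta}(s)\leq\chi_{x,z}(s)\,.
$$
Together with \eqref{eq:norm} this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:even}
Let $n=2$, let $0<k<N$ be even, and let $G,F$ be given by \eqref{eq:GF} for an
arbitrary unitary $U$. Then for all unit vectors $u\in\mathbb C^k$ and
$v\in\mathbb C^{N-k}$,
\begin{equation}\label{eq:even}
\begin{split}
\Theta:={}&\tr F-(1-\alpha)u^\dagger Fu\\
&-\mu\big(\alpha\tr G+(1-\alpha)v^\dagger Gv\big)\geq0\,.
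\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Put $\kappa_1:=\mu-\alpha^2$ and $\kappa_2:=\alpha(1-\mu)$. We have
$\kappa_2-\kappa_1=(\alpha-\mu)(1+\alpha)$, so by Prop.~\ref{prop:mu},
\begin{equation}\label{eq:kappa}
0\leq\kappa_1\leq\kappa_2\,,\quad
(1-\alpha)(\alpha+\mu)=\kappa_1+\kappa_2\geq2\kappa_1\,.
\end{equation}
Introduce
\begin{align*}
\bar G&:=\tr G-v^\dagger Gv=\delta(A,v)+\alpha\,\delta(B^\dagger,v)\,,\\
\bar F&:=\tr F-u^\dagger Fu=\delta(B,u)+\alpha\,\delta(A^\dagger,u)\,.
\end{align*}
As $\alpha\tr F-\mu\tr G=\kappa_2\|B\|_2^2-\kappa_1\|A\|_2^2$, we get
\begin{equation}\label{eq:Theta}
\Theta=\kappa_2\|B\|_2^2-\kappa_1\|A\|_2^2+(1-\alpha)(\bar F+\mu\bar G)\,.
\end{equation}

\emph{Normal form.} Both $k$ and $N-k$ are even. Adjoin copies of $\sigma_+$ as
direct summands to the smaller diagonal block of $U^\dagger VU$ until both blocks
have the same size $2h$. This enlarges $M$ to $2h$ and pads $A,B,u,v$ with zeros,
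so $\Theta$ does not change.

After reordering the standard basis,
$V=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ with blocks of size
$2h$. By the cosine--sine decomposition \cite[Ch.~VII]{Bhatia97},
$$
U=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix}
\begin{pmatrix}C&-S\\S&C\end{pmatrix}
\begin{pmatrix}U_3&0\\0&U_4\end{pmatrix}
$$
with unitaries $U_i$ and diagonal $C,S\geq0$ such that $C^2+S^2=I$ and
$C^2=\diag(a_1,\dots,a_{2h})$ is non-increasing. We absorb $U_3,U_4$ into $u,v$.
With $W:=U_1^\dagger U_2$ this leaves
$$A=CWC\,,\qquad B=-SWS\,.$$
Let $a,b,\beta,x,z$ be as in Lemma~\ref{lem:key}, and put
$y:=\sqrt{(1-a)(1-b)}$.

\emph{Case $a<1/2$.} On $\mathcal E:=\operatorname{span}\{e_h,\dots,e_{2h}\}$ we
have $S^2\geq1/2$. As $\dim\mathcal E=h+1$, the vectors $\xi\in\mathcal E$ with
$WS\xi\in\mathcal E$ form a space of dimension at least two. On it,
$|B\xi|\geq|\xi|/2$. So $B$ has two singular values of size at least $1/2$, which
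gives
$$
\|B\|_2^2\geq\tfrac12\,,\qquad\delta(B,u)\,,\ \delta(B^\dagger,v)\geq\tfrac14\,.
$$
Since $A$ is a contraction, $\delta(A,v)$ and $\delta(A^\dagger,u)$ are at least
$\max\{\|A\|_2^2-1,0\}$. By \eqref{eq:kappa}, the terms of \eqref{eq:Theta}
involving $A$ therefore sum to at least $-\kappa_1$. Using
$1+\alpha\mu\geq\alpha+\mu$ and \eqref{eq:kappa} again,
$$
\Theta\geq-\kappa_1+\tfrac12\kappa_2+\tfrac14(1-\alpha)(1+\alpha\mu)\geq0\,.
$$

\emph{Case $a\geq1/2$.} Lemma~\ref{lem:key} applies to $A$ and $A^\dagger$. After
reversing the order of the coordinates, it also applies to $B$ and $B^\dagger$.
Then $x$ is replaced by $y$ and $\Pi$ by $\Pi^\perp$, while $z$ is the same by
\eqref{eq:parity}. We obtain $s_1\leq|\Pi v|^2$ and $s_2\leq|\Pi^\perp v|^2$ with
$$
\bar G\geq\tr G_0-\chi_{x,z}(s_1)-\alpha\chi_{y,z}(s_2)+2a\beta\,.
$$
Here $s_1+s_2\leq1$, and both functions $\chi$ are non-decreasing on $[0,1/2]$.
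If both $s_i$ are at most $1/2$, raise them to $1/2$. Otherwise raise the smaller
one until the sum is $1$. So we may assume $s_1+s_2=1$. For the unit vector
$\xi:=(\sqrt{s_1},\sqrt{s_2})^T$ we then have
$$\chi_{x,z}(s_1)+\alpha\chi_{y,z}(s_2)=\xi^TG_0\xi\leq G^+.$$
The same reasoning applies to $\bar F$, with $u$ in place of $v$ and the weights
of $A$ and $B$ exchanged. Thus
\begin{equation}\label{eq:bars}
\bar G\geq G^-+2a\beta\,,\qquad\bar F\geq F^-+2\alpha a\beta\,.
\end{equation}
Next, $S^2=I-C^2$ and $a_j\leq1$ imply
\begin{align*}
\|A\|_2^2-\|B\|_2^2&=2\tr C^2-2h\leq2(a+b-1)+2\beta\\
&=2x^2-2y^2+2\beta\,.
\end{align*}
Lemma~\ref{lem:key} also gives $\|B\|_2^2\geq2y^2+z^2$. Since
$0\leq\kappa_1\leq\kappa_2$, these two bounds yield
\begin{align*}
\kappa_2\|B\|_2^2&-\kappa_1\|A\|_2^2\\
&\geq\kappa_2(2y^2+z^2)-\kappa_1(2x^2+z^2)-2\kappa_1\beta\\
&=\alpha\tr F_0-\mu\tr G_0-2\kappa_1\beta\,.
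\end{align*}
Insert this and \eqref{eq:bars} into \eqref{eq:Theta}. Because
$\Jout=\alpha\tr F_0+(1-\alpha)F^-$ and $\Jin=\tr G_0-(1-\alpha)G^-$, the result
is
$$
\Theta\geq(\Jout-\mu\Jin)+2\beta\big(a(\kappa_1+\kappa_2)-\kappa_1\big)\,.
$$
The first term is non-negative by Lemma~\ref{lem:mu}, and the second by
\eqref{eq:kappa} and $a\geq1/2$.
\end{proof}

\subsubsection{Attainability}
The $2\times2$ model is realised by weakly mixing two levels of the register.

\begin{lemma}\label{lem:attain}
For $n=2$ the ratio $\mu$ is attainable.
\end{lemma}

\begin{proof}
Let $p_1\geq p_2>\mu p_1$. By Lemma~\ref{lem:mu} there are $x,y,z$ with
$p_2\Jin>p_1\Jout$. For $M=2$ we have $V=\sigma_+\oplus\sigma_+$. Put
$$
K:=\begin{pmatrix}0&-y\\x&z\end{pmatrix},\qquad
X:=\begin{pmatrix}0&K\\-K^T&0\end{pmatrix}.
$$
Since $[\sigma_+,K]=A_0$ and $-[\sigma_+,K^T]=B_0$,
$$
e^{-\varepsilon X}Ve^{\varepsilon X}=
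\begin{pmatrix}\sigma_+&\varepsilon A_0\\\varepsilon B_0&\sigma_+\end{pmatrix}
+O(\varepsilon^2)\,.
$$
Choose $2\times2$ unitaries $U_1,U_2$ with
\begin{align*}
U_1^\dagger(B_0^TB_0+\alpha A_0A_0^T)U_1&=\diag(F^-,F^+)\,,\\
U_2^\dagger(A_0^TA_0+\alpha B_0B_0^T)U_2&=\diag(G^+,G^-)\,.
\end{align*}
For $U:=e^{\varepsilon X}(U_1\oplus U_2)$, formula \eqref{eq:current2} gives
$$
\Phi_2\big(U,(p_1,p_2)\otimes d\big)
=\varepsilon^2d_1(p_2\Jin-p_1\Jout)+O(\varepsilon^3)\,.
$$
Hence \eqref{eq:positive} holds for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:qubit}]
Let $\lambda$ satisfy \eqref{eq:ratios}. It is non-increasing, since
$\mu<\alpha$. If $k$ is odd, then $\lambda_j\leq\alpha\lambda_i$ for $i\leq k<j$,
so every term of \eqref{eq:current} is non-positive.

If $k$ is even, then $\lambda_j\leq\alpha\lambda_{k+1}$ for $j\geq k+2$ and
$\lambda_i\geq\lambda_k/\alpha$ for $i\leq k-1$. Let $u$ and $v$ be the
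coordinate vectors with indices $k$ and $k+1$. By \eqref{eq:current2},
\begin{align*}
\Phi_k&\leq\lambda_{k+1}\big(\alpha\tr G+(1-\alpha)v^\dagger Gv\big)\\
&\quad-\tfrac{\lambda_k}\alpha\big(\tr F-(1-\alpha)u^\dagger Fu\big)
\leq-\tfrac{\lambda_k}\alpha\,\Theta\,.
\end{align*}
This is non-positive by Prop.~\ref{prop:even}. So $\cP(\lambda)$ is invariant by
Lemma~\ref{lem:inv}, which proves (iii).

If $p$ is $\mu$-steep, then $p\otimes d$ satisfies \eqref{eq:ratios}. The
remaining assertions now follow from Lemmas~\ref{lem:attain} and \ref{lem:pump}.
\end{proof}

\begin{remark}
In the proof of Lemma~\ref{lem:attain} the current is only of order
$\varepsilon^2$. The rotations $U_1,U_2$ may disturb the damped qubit much more
strongly, but the relaxation \eqref{eq:relax} repairs this without changing the
register. We make no claim about the speed of this protocol.
\end{remark}

\subsection{Reachability Results for a Damped Qudit}

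\subsubsection{Full Unitary Control}
The inner bound uses a spin tilted against the direction of the bath so as to
reduce its losses. For a single qubit this device is familiar, cf.~\cite{RBR12}.

\begin{proof}[Proof of Thm.~\ref{thm:qudit}]
If $\lambda$ is $\alpha$-steep, every term of \eqref{eq:current} is non-positive.
Neither \eqref{eq:current} nor Lemma~\ref{lem:inv} uses the form of $V$, so (i)
follows. The vector $q^{(\alpha^n)}\otimes d$ is $\alpha$-steep and majorises
$\sigma\otimes\tau$. This gives the second inclusion in (ii).

For the first inclusion it suffices, by Lemma~\ref{lem:pump}, to show that
$\eta\alpha^{n-1}$ is attainable. Let $p_1\geq p_2>\eta\alpha^{n-1}p_1$ and
$\lambda:=(p_1,p_2)\otimes d$. Then $r:=\lambda_{n+1}/\lambda_n>\eta$, and
$$\lambda_{n-1}=\lambda_n/\alpha\,,\qquad\lambda_{n+2}=\alpha r\lambda_n\,.$$
Let $t=\cos^2(\theta/2)$ be a minimiser in \eqref{eq:eta}. The spin rotation $R$
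by the angle $\theta$ about the $y$-axis satisfies
$$R^\dagger\sigma_+R=t\sigma_+-(1-t)\sigma_+^\dagger+\text{(diagonal matrix)}\,.$$
Choose the columns of $U$ by
\begin{align*}
(f_n,f_{n+1},f_{n+3},\dots,f_{2n})&:=(e_1\otimes e_l)_{l=1}^n\,,\\
(f_1,\dots,f_{n-1},f_{n+2})&:=(e_2\otimes Re_l)_{l=1}^n\,.
\end{align*}
For $k=n$, only the pairs $(i,j)=(n,n+1)$ and $(n-1,n+2)$ contribute to
\eqref{eq:current}. They give
\begin{align*}
\frac{\Phi_n(U,\lambda)}{(n-1)\lambda_n}
={}&r\big(1+\alpha t^2+\alpha^2(1-t)^2\big)\\
&-\big(\alpha+t^2+(1-t)^2/\alpha\big)>0\,,
\end{align*}
which is \eqref{eq:positive}.
\end{proof}

\subsubsection{Toy Model}
Here the role of parity is taken by a congruence modulo $n$.

\begin{proof}[Proof of Thm.~\ref{thm:toy}]
Exchanging the entries $n$ and $n+1$ of $(p_1,p_2)\otimes d$ raises the sum of the
first $n$ entries by $d_1(p_2-\nu p_1)$. This is the swap used in
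\cite{Clivaz19}, and it shows that $\nu$ is attainable by permutations.

By Lemmas~\ref{lem:inv} and \ref{lem:pump} it remains to prove
$\Phi_k(U,\lambda)\leq0$ for permutation matrices $U$ and $\lambda=p\otimes d$
with $\nu$-steep $p$. This $\lambda$ is non-increasing. If $n\nmid k$, then
$\lambda_{k+1}=\alpha\lambda_k$ and all terms of \eqref{eq:current} are
non-positive. So let $n\mid k$.

Regard $c(l):=l(n-l)$, $0\leq l\leq n$, as a function on $\mathbb Z/n\mathbb Z$.
It is even. It is also subadditive: for $l+l'\leq n$ one has
$c(l+l')=c(l)+c(l')-2ll'$, and otherwise one passes to $n-l$ and $n-l'$.

A \emph{link of height $l$} is a pair $(i,j)$ with $f_i=e_r\otimes e_l$ and
$f_j=e_r\otimes e_{l+1}$ for some $r$. Only two types of links contribute to
\eqref{eq:current}:
\begin{itemize}
\item[(a)] those with $i\leq k<j$ contribute $c(l)(\lambda_j-\alpha\lambda_i)$;
\item[(b)] those with $j\leq k<i$ contribute $-c(l)(\lambda_j-\alpha\lambda_i)$,
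which is at most $-c(l)(1-\alpha)\lambda_k$.
\end{itemize}
We have $\alpha\lambda_{k-1}=\lambda_k$ and
$\lambda_{k+2}=\alpha\lambda_{k+1}\leq\alpha\lambda_k$. So only the link
$(k,k+1)$ can contribute a positive amount, and we may assume that it is present,
with height $l_0$ say. It contributes at most $c(l_0)(1-\alpha)\lambda_k$. An
index occurs at most once as the first entry of a link and at most once as the
second. Hence every other link of type (a) has $i\leq k-1$ and $j\geq k+2$, and
it contributes at most $-c(l)(1-\alpha)\lambda_k$. If $l_1,\dots,l_s$ are the
heights of all other links of types (a) and (b), then
\begin{equation}\label{eq:toy}
\Phi_k\leq(1-\alpha)\lambda_k\big(c(l_0)-c(l_1)-\dots-c(l_s)\big)\,.
\end{equation}
For fixed $r$, let $b_l:=1$ if $e_r\otimes e_l$ is among $f_1,\dots,f_k$, and
$b_l:=0$ otherwise. Then $\sum_lb_l=nb_n+\sum_{l<n}l(b_l-b_{l+1})$. Summing over
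$r$ gives
$$0\equiv k\equiv l_0\pm l_1\pm\dots\pm l_s\pmod n\,.$$
As $c$ is even and subadditive, the right-hand side of \eqref{eq:toy} is
non-positive.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cool}]
Here $n=2$ and $M=2^{m-1}$. The population in question is the expectation of a
diagonal projection of rank $M$. Being linear, it has the same supremum on the
reachable set as on its hull. On $\cP(g_\nu\otimes d)$ and on
$\rP(g_\nu\otimes d)$, with $\nu\leq\alpha$, its maximum is
$$S_M(g_\nu\otimes d)=S_{M/2}(g_\nu)=(1+\nu^{M/2})^{-1}.$$
Theorems~\ref{thm:qubit} and \ref{thm:toy} give $\nu=\mu$ and $\nu=\alpha$,
respectively. The polarisation equals $(1-\nu^{M/2})/(1+\nu^{M/2})$, which is
asymptotic to $M(1-\nu)/4$ as $\nu\to1$. Now apply \eqref{eq:limits}.
\end{proof}

\section{CONCLUSIONS}
For one thermally damped qubit, a noiseless register of any finite dimension and
full unitary control, we have determined the closed convex hull of the reachable
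set. The result covers all temperatures $0<T<\infty$, all stationary initial
states, and all initial states majorised by $g_\mu\otimes d$. Because the extreme
points can be approached, it gives the optimal value of every expectation value,
of the purity and of the entropy when time is unlimited.

The toy model of \cite{DES19} yields the correct hull for a single spin starting
in its Gibbs state. With a register it underestimates the cooling limit. For a
damped qubit the difference is exactly the replacement of $\alpha$ by
$\mu(\alpha)<\alpha$.

Three questions remain open. For $n\geq3$ and $M\geq2$ under full unitary
control, we have only the two bounds of Theorem~\ref{thm:qudit}. For general
non-stationary initial states, we do not claim that our outer bounds are sharp.
Finally, we have not described which non-extreme points of the hull can be
reached.

\end{document}
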